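\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\x}{{\boldsymbol{x}}}
\newcommand{\y}{{\boldsymbol{y}}}
\newcommand{\z}{{\boldsymbol{z}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Direct Analysis of Sparse Optimization with\\
Reparameterization, Weight Decay, and Adaptive Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReWA is a sparse optimization method due to Xu, Yang, Xu and Teng.
Its main guarantee says that the iterates become stationary, in a scaled sense, for an
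$\ell_p$-regularized objective.
The known proof expands an auxiliary potential to second order and accumulates the remainders.
We show instead, from two tangent-line inequalities, that ReWA decreases the regularized
objective itself.
This needs no auxiliary potential and leaves no remainder, and it improves the best-iterate rate
from $O(\log T/\sqrt T)$ to $O(1/\sqrt T)$.
We also prove the accompanying sparse recovery guarantee by a single comparison of objective
values, with the optimal constant and without the expansion assumption.
The printed forms of both guarantees need corrections, which we justify by counterexamples.
\end{abstract}

\section{Introduction}

Sparse training looks for a minimizer of a loss $f:\bR^d\to\bR$ that has few non-zero
coordinates. Since the count $\|\x\|_0$ is discontinuous, it is commonly replaced by an $\ell_p$
penalty with $0<p\le 1$:
\begin{equation}\tag*{[Bp]}
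  \min_\x\ f(\x)+\lambda\|\x\|_p^p .
\end{equation}
For $p<1$ this penalty has infinite slope at zero. When $p=2/K$, one can remove the singularity by
factoring $\x$ into $K$ vectors \citep{hoff,kolb}:
\begin{equation}\tag*{[Cp]}
  \min_{\y_1,\dots,\y_K}\ f(\y_1\odot\cdots\odot\y_K)+\frac\lambda2\sum_{k=1}^K\|\y_k\|_2^2 .
\end{equation}

\citet{xu} obtain ReWA from [Cp] by tying the factors and giving each coordinate its own learning
rate. Its parameters are an odd integer $K\ge1$, an exponent $M\in[0,K-1]$, constants
$\epsilon,\lambda\ge0$ and step sizes $\eta_t>0$. With $\x(t)=\y(t)^K$ coordinate-wise, it iterates
for $t=1,2,\dots$
\begin{equation}\label{eqn: rewa}
  y_i(t+1)=(1-\lambda\eta_t)\,y_i(t)-\eta_t\,a(y_i(t))\,\partial_if(\x(t)),
  \qquad a(u)=\frac{|u|^{M+K-1}}{u^{K-1}+\epsilon},
\end{equation}
where $a(u)=|u|^M$ if $\epsilon=0$, and $0^0=1$. Their main result (Theorem~3.3 there) identifies
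the implicit regularizer of this iteration as
\begin{equation}\label{eqn: R}
  R(\x)=\sum_{i=1}^d r(x_i),\qquad
  r(x)=\frac{K}{K+1-M}\,|x|^{(K+1-M)/K}+\frac{\epsilon K}{2-M}\,|x|^{(2-M)/K}.
\end{equation}
For $M=2$ we read the second term as $\epsilon\log|x|$, and for $\epsilon=0$ we omit it.

As $R$ is not smooth, their proof passes to a potential in the variable $\y$ and uses its Hessian.
Can one argue with $R$ directly? In this paper, we show that one can. The function $r$ is a concave
function of a convex one, and the two tangent lines combine into exactly the weight decay term of
ReWA, evaluated at the next iterate (Lemma~\ref{lem: scalar}). A three-line computation then gives
descent of $f+\lambda R$ (Theorem~\ref{thm: bias}). We further give a short proof of their sparse
recovery result (Theorem~3.14 there, Theorem~\ref{thm: recovery} here), which replaces a chain of
seven auxiliary statements.

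\emph{Form of the statements.}
Neither result is true exactly as printed. The implicit bias theorem is printed as a last-iterate
bound for $f+R$, whereas its proof derives a best-iterate bound for $f+\lambda R$. That proof also
treats the potential as smooth when $\epsilon>0$ and $M\ge2$, although it is then singular at zero.
The recovery theorem is printed with $\gamma$ where its proof arrives at $2\gamma$.
We prove the corrected statements in stronger forms, and Examples~\ref{ex: bias}
and~\ref{ex: sharp} show that each correction is needed.

\section{Related Work}

\textbf{Reparameterization and weight decay.}
The closest work is \citet{xu}, to whom the algorithm, the regularizer and the stationarity measure
are due. We know of no other proof of their two theorems. The correspondence between [Cp] and [Bp]
is from \citet{hoff} and \citet{kolb}, and we use the AM--GM inequality behind it.
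In continuous time, \citet{jacobs} derive related power-type regularizers for steepest descent with
decoupled weight decay.

\textbf{Descent methods for $\ell_p$ regularization.}
Bounding $|x|^p$ by a tangent line in the variable $|x|^\alpha$ is the idea behind iteratively
reweighted methods; \citet[Section~3]{lu} treats all $\alpha\ge1$. Sufficient decrease in a
non-Euclidean geometry is standard for Bregman proximal gradient methods \citep{bolte}, and
\citet{zhuang} interpret decoupled weight decay as a proximal step. \citet{bian} obtain complexity
bounds for scaled stationarity with a monotone interior point method. Our contribution is to
observe that ReWA, unmodified, fits the reweighting argument with $\alpha=1+1/K$.

\textbf{Sparsity of minimizers.}
Comparing a penalized minimizer with an exact solution is classical in Tikhonov regularization
\citep{engl}. For least squares, \citet{chen} bound the support of $\ell_p$-penalized minimizers by
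combining a comparison of objective values with a lower bound on the non-zero entries.
Theorem~\ref{thm: recovery} follows the same pattern.

\section{A Direct Analysis of ReWA}

Section~\ref{sec: insights} gives the idea of the proof, and Section~\ref{sec: bias} states the
implicit bias theorem. Section~\ref{sec: evidence} explains the corrections to its statement.
Section~\ref{sec: recovery} turns to sparse recovery. Complete proofs are in
Appendix~\ref{app: proofs}; they use no result of \citet{xu}.

\subsection{Insights Behind the Proof}\label{sec: insights}

Put $F=f+\lambda R$. Differentiating Equation~\ref{eqn: R} gives $r'(u^K)=u/a(u)$ whenever
$a(u)>0$. Writing $\y$ and $\y^+$ for consecutive iterates, each coordinate with $a(y_i)>0$
therefore satisfies
\begin{equation}\label{eqn: step}
  y_i^+-y_i=-\eta\,a(y_i)\,g_i,\qquad
  g_i=\partial_iF(\x)=\partial_if(\x)+\frac{\lambda y_i}{a(y_i)} .
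\end{equation}
A coordinate with $a(y_i)=0$ is zero and does not move. So ReWA moves every coordinate against the
gradient of $F$, and the only obstacle to the usual descent argument is the unbounded curvature of
$r$. The next lemma avoids it.

\begin{lemma}[Tangents and secants]\label{lem: scalar}
Let $u,v\in\bR$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $a(u)>0$ and $r(v^K)$ is finite, then
$r(v^K)-r(u^K)\le\dfrac{v}{a(u)}\,(v^K-u^K)$.
\item We have $v^K-u^K=s\,(v-u)$ with $\frac12u^{K-1}\le s\le K\max\{|u|,|v|\}^{K-1}$.
\end{enumerate}
\end{lemma}

The slope of $r$ at $u^K$ is $u/a(u)$. Part~(a) says that changing the numerator from $u$ to $v$
turns the linearization into a global upper bound, valid even across zero. Along ReWA, this change
only multiplies $g_i$ by $1-\lambda\eta$. Part~(b) converts a step in $\y$ into a step in $\x$.

\subsection{Implicit Bias}\label{sec: bias}

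Stationarity is measured by the residual of \citet{xu}. With their weights
$V_i(\x)=|x_i|^{1+(M-2)/(2K)}/\sqrt{|x_i|^{1-1/K}+\epsilon}$, it is
\begin{equation}\label{eqn: E}
  \cE(\x)=\|V(\x)\odot\nabla F(\x)\|_2^2=\sum_{i:\,a(y_i)>0}y_i^{K-1}\,a(y_i)\,g_i^2 .
\end{equation}
Coordinates with $a(y_i)=0$ have $V_i=0$ and are counted as zero.

\begin{assumption}[Bounded iterates and smooth loss]\label{assump}
The iterates satisfy $\|\y(t)\|_\infty\le\rho$ for all $t$, and $\nabla f$ is $L$-Lipschitz on
$[-\rho^K,\rho^K]^d$. In the \emph{singular case}, where $\epsilon>0$ and $M\ge2$, we also require
$\inf_{i,t}|y_i(t)|>0$.
\end{assumption}

The singular case is the one with $r(0)=-\infty$. It includes neither Configuration~A
($\epsilon=0$, $M>1$) nor Configuration~B ($\epsilon>0$, $M<2$) of \citet{xu}.
Under Assumption~\ref{assump}, the iterates lie in a compact set on which $F$ is continuous, so
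\[
  D=\sup_tF(\x(t))-\inf_tF(\x(t))<\infty .
\]

\begin{theorem}[Implicit Bias]\label{thm: bias}
Let Assumption~\ref{assump} hold and set $\Lambda=2\lambda+LK\rho^{M+K-1}$. Whenever
$\eta_t\Lambda\le1$,
\begin{equation}\label{eqn: descent}
  F(\x(t+1))\le F(\x(t))-\frac{\eta_t}{4}\,\cE(\x(t)).
\end{equation}
In particular, for $\eta_t=1/\sqrt t$:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\min_{t\le T}\cE(\x(t))\le 8D/\sqrt T$ for every integer $T\ge\max\{1,2\Lambda^2\}$;
\item for every integer $N\ge\max\{2,\Lambda^2\}$, the last-iterate bound
$\cE(\x(T))\le\log T/\sqrt T$ fails for at most a fraction $8D/\log N$ of the times $T\in[N,2N)$.
\end{enumerate}
\end{theorem}

The schedule $1/\sqrt t$ is the one chosen in the original proof, which concludes that
$\min_{t\le T}\cE(\x(t))=O(\log T/\sqrt T)$. Part~(a) removes the logarithm. Part~(b) recovers the
printed last-iterate rate, with constant one, outside a set of times of density zero. The
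qualitative conclusion holds with no exceptional times.

\begin{corollary}[Last iterate]\label{cor: last}
Under Assumption~\ref{assump} with $\eta_t=1/\sqrt t$, we have $\cE(\x(T))\to0$ as $T\to\infty$.
\end{corollary}

\begin{remark}[Comparison with the original proof]
Both proofs end with a telescoping sum. Ours dispenses with the potential in $\y$, the boundedness
of its Hessian, the $O(\eta_t^2)$ remainders, and the balancing of $\sum\eta_t$ against
$\sum\eta_t^2$. It applies unchanged to real $M$, for which that Hessian can be unbounded even
outside the singular case. It also allows a constant step $\eta\le1/\Lambda$, where summing
Equation~\ref{eqn: descent} gives $\min_{t\le T}\cE(\x(t))\le4D/(\eta T)$.
\end{remark}

\subsection{Evidence for the Corrections}\label{sec: evidence}

Theorem~\ref{thm: bias} departs from the printed statement in three places. None of them can be
undone.

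\begin{example}\label{ex: bias}
Each of the following occurs with $d=1$, bounded iterates, and a compactly supported $C^\infty$
loss.
\begin{enumerate}[nosep,label=(\alph*)]
\item \emph{The factor $\lambda$.} For $\epsilon=0$ and $\lambda\ne1$, the residual formed with
$f+R$ is a positive constant.
\item \emph{The singular case.} For $\epsilon>0$, $M\ge2$ and $\eta_t=1/\sqrt t$, we have
$\cE(\x(t))\ge\epsilon/4$ for all $t$.
\item \emph{The exceptional times.} For any $K,M,\epsilon,\lambda$ and every schedule with
$\eta_t\in(0,1]$, Assumption~\ref{assump} holds but $\limsup_TT^\alpha\cE(\x(T))=\infty$ for all
$\alpha>0$.
\end{enumerate}
\end{example}

Part~(c) is an explicit instance of a familiar limitation of last-iterate bounds in non-convex
optimization \citep[see][Section~2.1]{diakonikolas}.

\subsection{Sparse Recovery with the $\ell_p$ Regularizer}\label{sec: recovery}

We now consider global minimizers of [Cp]. Let $p=2/K$, fix $\gamma>0$, and set
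$\tau=\exp(-\gamma/\sqrt p)$. We write $\bar\x$ for $\x$ with all entries of magnitude below $\tau$
set to zero.

\begin{theorem}[Sparse recovery]\label{thm: recovery}
Let $f$ be any function with a global minimizer $\x_0$, for instance a sparsest one, and let
$\|\x_0\|_\infty\le B$. For any $\lambda>0$, let $\x^*=\y_1\odot\cdots\odot\y_K$ come from a global
minimizer of \textup{[Cp]}. Then
\begin{equation}\label{eqn: sharp}
  \|\bar\x^*\|_0\le(B/\tau)^p\,\|\x_0\|_0 .
\end{equation}
In particular, if $B'=\max\{0,\log B\}$ and
$K\ge\max\big\{B',\,8\big(\frac{2B'+\gamma^2+2B'\gamma}{4B'+\gamma}\big)^2\big\}$, then
\begin{equation}\label{eqn: linear}
  \|\bar\x^*\|_0\le\Big(1+(4B'+2\gamma)\sqrt{2/K}\Big)\|\x_0\|_0 .
\end{equation}
\end{theorem}

Equation~\ref{eqn: linear} is the bound at which the original proof ends. That proof passes from
[Cp] to [Bp], then to constrained $\ell_p$ minimization as $\lambda\to0$, and finally to $\ell_0$
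minimization. It assumes \emph{expansion}: for some $\mu>0$ and $\beta\ge p$, every $\x$ admits a
minimizer $\hat\x$ of $f$ with $f(\x)-f(\hat\x)\ge\mu\|\x-\hat\x\|_p^\beta$.
Comparing $\x^*$ with $\x_0$ directly makes the intermediate problems, the limit and this
assumption unnecessary. Restoring them would not improve the constant.

\begin{example}[Optimality]\label{ex: sharp}
Let $n>m\ge1$ be integers with $n/m<(B/\tau)^p$. There is a polynomial $f$ satisfying expansion
whose sparsest minimizer has $\|\x_0\|_0=m$ and $\|\x_0\|_\infty=B$, while $\|\bar\x^*\|_0=n$ for
all small $\lambda>0$.
\end{example}

For instance, $K=9$ and $B=\gamma=1$ meet all the conditions on $K$ in \citet{xu}. Here
$(B/\tau)^p=e^{\sqrt2/3}>1.6$, so the ratio $n/m=3/2$ occurs. The printed factor
$1+(4B'+\gamma)\sqrt{2/K}$ is below $1.48$, so it is not a valid bound.

\section{Conclusion}

For small steps, ReWA is a descent method for $f+\lambda R$, and its implicit bias follows by
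summing one inequality. The sparsity of the minimizers of [Cp] follows by evaluating [Cp] at a
sparsest minimizer of $f$.

\paragraph{Limitations and future work.}
Like the original analysis, ours uses exact gradients and assumes bounded iterates. The recovery
theorem concerns global minimizers, and neither theorem says that ReWA finds one. A last-iterate
rate at all times would require further assumptions on $f$.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Omitted Proofs}\label{app: proofs}

Sections~\ref{app: lemma} and~\ref{app: bias} contain the entire proof of the implicit bias
theorem, and Section~\ref{app: recovery} that of the recovery theorem. The remaining sections treat
the corollary and the examples, on which neither theorem depends.

\subsection{Proof of Lemma~\ref{lem: scalar}}\label{app: lemma}

\textbf{Tangents.}
The function $h(x)=\frac K{K+1}|x|^{1+1/K}$ is convex, with $h'(v^K)=v$. Write $r=\psi\circ h$.
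Since $r'(u^K)=u/a(u)$, we have $\psi'(h(u^K))=1/a(u)=|u|^{-M}+\epsilon|u|^{1-M-K}$ for $u\neq0$.
This is non-increasing in $|u|$, so $\psi$ is concave. (If $a(0)>0$, then $a$ is constant and
$\psi$ is linear.) The tangent to $\psi$ at $h(u^K)$ and the tangent to $h$ at $v^K$ give
\[
  r(v^K)-r(u^K)\le\frac{h(v^K)-h(u^K)}{a(u)}\le\frac{v\,(v^K-u^K)}{a(u)} .
\]

\textbf{Secants.}
Take $s=\sum_{j=0}^{K-1}u^jv^{K-1-j}$. The upper bound is clear, as is the lower bound when $u=v$.
Otherwise the lower bound follows, because $K-1$ is even, from
\[
  (v-u)^2\,(2s-u^{K-1}-v^{K-1})=(v^2-u^2)(v^{K-1}-u^{K-1})\ge0 .
\]

\subsection{Proof of Theorem~\ref{thm: bias}}\label{app: bias}

\textbf{Descent.}
Drop the index $t$, put $a_i=a(y_i)\le\rho^M$, and sum only over coordinates with $a_i>0$, since
the others do not move. By Equation~\ref{eqn: step} and Lemma~\ref{lem: scalar}(b),
\[
  \partial_if(\x)+\frac{\lambda y_i^+}{a_i}=(1-\lambda\eta)\,g_i,\qquad
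  \delta_i:=x_i^+-x_i=-\eta\,a_is_ig_i,\qquad
  \tfrac12y_i^{K-1}\le s_i\le K\rho^{K-1}.
\]
Using the $L$-smoothness of $f$ and Lemma~\ref{lem: scalar}(a),
\begin{align*}
  F(\x^+)-F(\x)
  &\le\sum_i\Big[\Big(\partial_if(\x)+\frac{\lambda y_i^+}{a_i}\Big)\delta_i+\frac L2\delta_i^2\Big]\\
  &=-\eta\sum_i a_is_ig_i^2\Big(1-\lambda\eta-\frac L2\eta\,a_is_i\Big)\\
  &\le-\frac\eta4\sum_i a_i\,y_i^{K-1}g_i^2=-\frac\eta4\,\cE(\x),
\end{align*}
because the factor in parentheses on the second line is at least $1-\eta\Lambda/2\ge1/2$.

\textbf{Rates.}
Summing gives
\begin{equation}\label{eqn: sum}
  \sum_{t\ge\Lambda^2}\frac{\cE(\x(t))}{\sqrt t}\le4D .
\end{equation}
There are at least $T/2$ times in $[T/2,T]$, each of weight at least $1/\sqrt T$, which proves~(a).
Each time $T\in[N,2N)$ that violates the bound in~(b) contributes more than $\log N/(2N)$. So there
are at most $8DN/\log N$ of them. \qed

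\subsection{Proof of Corollary~\ref{cor: last}}

We use a standard argument for diminishing steps \citep[cf.][]{bertsekas}.
The vectors $\y(t)$ lie in the box $[-\rho,\rho]^d$, and in the singular case in a compact subset
that avoids the coordinate hyperplanes. The map $\y\mapsto\cE(\y^K)$ is continuous on this set.
This needs checking only at $y_i=0$, when $a(0)=0$ and either $\epsilon=0$ or $M<2$. There,
\[
  |V_ig_i|\le\sqrt{y_i^{K-1}a(y_i)}\;|\partial_if(\x)|
  +\lambda\sqrt{|y_i|^{K+1-M}+\epsilon|y_i|^{2-M}}\longrightarrow0
  \qquad\text{as }y_i\to0 .
\]

By Equation~\ref{eqn: rewa}, $\|\y(t+1)-\y(t)\|_2\le C\eta_t$ for some constant $C>0$. Given
$\kappa>0$, choose $\sigma>0$ such that the map varies by at most $\kappa$ over distances up to
$C\sigma$. Suppose that $\cE(\x(T))\ge2\kappa$, and let $T'\ge T$ be the first time with
$\sum_{t=T}^{T'}\eta_t>\sigma$. Then $\cE(\x(t))\ge\kappa$ for $T\le t\le T'$, so
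$\sum_{t\ge T}\eta_t\cE(\x(t))\ge\kappa\sigma$. By Equation~\ref{eqn: sum}, this holds for only
finitely many $T$. \qed

\subsection{Proof of Example~\ref{ex: bias}}

In all three cases we start from $y(1)=1$.

\textbf{The factor $\lambda$.}
Choose $f$ with $f'(1)=-\lambda$. Since $a(1)=V(1)=r'(1)=1$, the iterate stays at $1$, and the
residual formed with $f+R$ equals $(1-\lambda)^2$.

\textbf{The singular case.}
Take $f=0$ and $\lambda=1/2$. Then $0<y(t)\le1$, and
$\cE=\lambda^2(y^{K-1}+\epsilon)\,y^{2-M}\ge\epsilon/4$.

\textbf{The exceptional times.}
Define a $C^\infty$ function by $b(u)=0$ for $u\ge2$ and
\[
  b(u)=c\,\Big(e^{-w}\sin^2w+\exp\big(-e^{w^2}\big)\Big),\qquad w=\frac1{2-u},\qquad u<2,
\]
where $c\in(0,1/4]$ is small enough that $b$ is $\frac12$-Lipschitz on $[1,2]$. Integrating and
cutting off, choose $f\in C_c^\infty(\bR)$ with $f'(u^K)=-(b(u)+\lambda u)/a(u)$ for $u\in[1,2]$.
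The iteration becomes
\[
  y(t+1)=y(t)+\eta_t\,b(y(t)).
\]
As $0<b(u)\le(2-u)/2$ on $[1,2)$, the iterates increase and stay in $[1,2)$. On this interval
$a(u)\le u^{K-1}$, so $\cE=y^{K-1}b(y)^2/a(y)\ge b(y)^2$. If $\lim y(t)<2$, then $\cE$ is bounded
away from zero and we are done.

Suppose that $y(t)\to2$. For $k\ge1$, let $u_k<v_k$ be the points with $w=k\pi$ and
$w=(k+\frac12)\pi$. Let $n_k\le T_k$ be the last times at which $y\le u_k$ and $y\le v_k$,
respectively. Put $q_t=u_k-y(t)+2b(u_k)$. For $t\le n_k$, the Lipschitz bound gives
$b(y(t))\le q_t/2$, hence $q_{t+1}\ge q_t/2$. Since $q_1\ge1/2$,
\[
  2^{-n_k-1}\le q_{n_k+1}<2b(u_k)\le\tfrac12\exp\big(-e^{k^2\pi^2}\big),
  \qquad\text{so}\qquad T_k\ge n_k>e^{k^2\pi^2}.
\]
At time $T_k$ we have $0\le v_k-y<b(y)$, and hence $b(v_k)\le2b(y)$. Thus
$\cE(x(T_k))\ge c^2e^{-(2k+1)\pi}/4$, and $T_k^\alpha\,\cE(x(T_k))\to\infty$ for every $\alpha>0$.
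\qed

\subsection{Proof of Theorem~\ref{thm: recovery}}\label{app: recovery}

\textbf{Comparison.}
By AM--GM in each coordinate, $\sum_k\|\y_k\|_2^2\ge K\|\x^*\|_p^p$. Comparing the minimizer of
[Cp] with the point whose $K$ factors all equal $\x_0^{1/K}$ therefore gives
\begin{equation}\label{eqn: compare}
  f(\x^*)+\frac{\lambda K}2\|\x^*\|_p^p\le f(\x_0)+\frac{\lambda K}2\|\x_0\|_p^p .
\end{equation}
Since $f(\x^*)\ge f(\x_0)$, we obtain Equation~\ref{eqn: sharp} from
\[
  \tau^p\|\bar\x^*\|_0\le\|\x^*\|_p^p\le\|\x_0\|_p^p\le B^p\|\x_0\|_0 .
\]

\textbf{Linearizing the constant.}
This step is the same elementary estimate as in \citet{xu}. Put $A=1+(4B'+2\gamma)\sqrt p$. The
conditions on $K$ say that $pB'\le2$ and $(4B'+2\gamma^2+4B'\gamma)\sqrt p\le4B'+\gamma$. The
latter rearranges to $1+4pB'\le(1-\gamma\sqrt p)A$. As $e^v\le1+4v$ on $[0,2]$,
\[
  B^p\le e^{pB'}\le1+4pB'\le(1-\gamma\sqrt p)A\le e^{-\gamma\sqrt p}A=\tau^pA,
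\]
which gives Equation~\ref{eqn: linear}. \qed

\subsection{Proof of Example~\ref{ex: sharp}}

Choose $\zeta>\tau$ with $n\zeta^p<mB^p$. In $\bR^{m+n}$, let
\[
  \x_0=(B\mathbf 1_m,\mathbf 0),\qquad \z=(\mathbf 0,\zeta\mathbf 1_n),\qquad
  f(\x)=\|\x-\x_0\|_2^2\,\|\x-\z\|_2^2 .
\]
The minimizers of $f$ are $\x_0$ and $\z$, and $\x_0$ is the sparser. If $\hat\x$ is the one nearer
to $\x$, then $f(\x)\ge\frac14\|\x_0-\z\|_2^2\,\|\x-\hat\x\|_2^2$. Since
$\|\cdot\|_p\le(m+n)^{1/p}\|\cdot\|_2$, expansion holds with $\beta=2$.

The objective of [Cp] is continuous and coercive, so it has a global minimizer.
Equation~\ref{eqn: compare}, with $\z$ in place of $\x_0$, shows that
$\|\x^*\|_p^p\le\|\z\|_p^p<\|\x_0\|_p^p$ and that $f(\x^*)\to0$ as $\lambda\to0$. Hence
$\x^*\to\z$. For small $\lambda$, exactly $n$ entries of $\x^*$ therefore have magnitude at least
$\tau$. \qed

\end{document}
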